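# The Exact Worst-Case Horizon of the Input-Output Parametrization under Closed-Loop Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output parametrization reduces stabilization to a linear program (LP) once the closed-loop maps are restricted to a finite horizon $N$. How large $N$ must be was left open. Consider a strictly proper rational plant of McMillan degree $n$, with $m$ inputs and $p$ outputs, and any sparsity constraints on the four closed-loop maps. We prove that the LP is either infeasible for every $N$ or feasible at $N=(n-1)(m+p)+1$. For $m=p$ and $n\ge2$, we give a sparsity pattern under which almost every plant needs exactly this horizon. In contrast, a feasible LP with only quadratically invariant sparsity constraints on the controller never needs more than $2n-1$. The growth is not caused by the finite horizon. With $m=p=k$ and almost any unstable plant, every stabilizing controller that achieves our pattern has order at least $(n-1)\lfloor k^2/2\rfloor-n$. In discrete time, the worst-case order is asymptotic to $2(n-1)k^2$ as $k\to\infty$.

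## I. Introduction

A basic question about a linear time invariant plant is how much memory it takes to control it. For a scalar plant of order $n$, a controller of order $n-1$ can place all $2n-1$ closed-loop poles at the origin [1], and multivariable plants need no more [2]. Recent synthesis methods also prescribe zeros in the closed-loop response, so that each disturbance reaches only selected signals [3]. The classical bounds do not cover such requirements.

The input-output parametrization (IOP) of Furieri, Zheng, Papachristodoulou and Kamgarpour [4] describes all stabilizing controllers by affine equations on four closed-loop maps. It needs no coprime factorization and it accommodates quadratically invariant (QI) constraints [5]. Restricting the maps to a horizon $N$ gives an LP. The authors of [4] leave open how to find a feasible $N$ in advance and how the minimum cost converges as $N$ grows. They also propose applying the IOP to localized design. Without a bound on $N$, an infeasible LP is inconclusive, because a longer horizon might succeed.

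Several related facts are known. Without structural constraints, finite responses exist for controllable and observable systems [3], and the IOP is the least restrictive of four finite-horizon parametrizations [6]. For state feedback, localized synthesis splits into local problems [7], and the truncation error of robust LQR synthesis decays exponentially [8]. Other pole locations are studied in [9]. Structure can also make some poles immovable, as with the fixed modes of [10]. Our upper bound builds on Forney's minimal bases [11] and on vectorizing the closed loop as in [5]. We know of no earlier exact bound under closed-loop sparsity, nor of a lower bound that grows faster than linearly in $n+m+p$.

We obtain four results. First, the horizon $(n-1)(m+p)+1$ decides feasibility under any homogeneous, constant-coefficient linear constraints on the individual closed-loop maps. If the constraints come from a QI sparsity pattern on the controller, $2n-1$ suffices. Second, the general bound is attained for all $n\ge2$ and all $m,p$. For $m=p$, it is attained by one sparsity pattern and almost every plant. Third, for unstable plants this pattern typically forces every stabilizing controller to be large. Thus, when $n=m=p$, closed-loop sparsity can require a quadratic horizon and a controller of cubic order. Last, we find the convergence rate of the discrete-time $\mathcal H_2$ cost of [4] whenever the LP is feasible.

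Section II sets up the problem and Section III states the bounds. Section IV treats convergence and two examples, and Section V concludes.

*Notation:* As in [4], $\sigma=z$ in discrete time and $\sigma=s+a$, with $a>0$, in continuous time. We write $\lambda=1/\sigma$. A transfer matrix is *stable* if it is proper and its poles lie in $|z|<1$, respectively $\Re(s)<0$. A polynomial $\chi(\sigma)$ is stable if $1/\chi$ is. The McMillan degree, or *order*, of a rational matrix $M$ is $\delta(M)$, with poles at infinity included. A property holds for a *generic* plant of order $n$ if it holds for $C(\sigma I-A)^{-1}B$ for all real triples $(A,B,C)$, with $A$ of size $n$, outside a proper algebraic subset. The vectors $\mathbf 1$ and $v$ have entries $1$ and $v_i=(-1)^i$, and their length is set by the context.

## II. Problem Statement

Let $G$ be a real, strictly proper $p\times m$ transfer matrix with $\delta(G)=n\ge1$. A proper controller $K$ closes the loop $y=Gu+w_y$, $u=Ky+w_u$. Denote the map from $(w_y,w_u)$ to $(y,u)$ by
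$$H=\begin{bmatrix}X&W\\ Y&Z\end{bmatrix}.$$
By [4, Theorem 1], the internally stabilizing controllers correspond to the stable solutions of
$$X=I+GY,\qquad Z=I+YG,\qquad W=G+GYG, \tag{1}$$
through $K=YX^{-1}$.

A *static constraint* is a homogeneous linear equation, with constant real coefficients, on the entries of one of the four matrices $X-I$, $Y$, $W$, $Z-I$. It is a *sparsity constraint* if it sets one entry to zero. By [4, Theorem 3], a QI sparsity pattern on $K$ is equivalent to the same pattern on $Y$. Localization imposes sparsity on the other blocks as well.

Given a set of static constraints, we call $H$ and its controller *admissible* if $H$ is real, stable, and satisfies (1) and the constraints. The LP of horizon $N$ searches for an admissible closed loop of the form
$$H=\sum_{i=0}^N H[i]\lambda^i . \tag{2}$$
Let $N^\star$ be the least $N$ for which it is feasible, with $N^\star=\infty$ if there is none. We seek the largest finite value of $N^\star$ for given $n,m,p$.

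## III. The Smallest Feasible Horizon

We first bound $N^\star$ from above, then show that the bound is attained, and finally drop the restriction (2). Throughout,
$$\bar N=(n-1)(m+p)+1. \tag{3}$$

### A. A horizon that decides feasibility

Condition (2) says that $\sigma^N$ is a common denominator of $H$. Our first theorem allows any stable denominator. It is proved in the Appendix.

**Theorem 1.** *Fix static constraints for which an admissible closed loop exists. There is a real stable polynomial $f(\sigma)$ of degree at most $\bar N$ with these properties.*

1. *If $H$ is admissible, and $\chi$ and $\chi H$ are polynomial in $\sigma$, then $f$ divides $\chi$.*
2. *Let $H_0$ be admissible, and let $\chi$ be a real stable multiple of $f$ of degree $\bar N+\tau$, with $\tau\ge0$. Then there is an admissible $H$ such that $\chi H$ is polynomial and $H-H_0=O(\sigma^{-\tau})$ as $\sigma\to\infty$.*
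3. *One may replace $\bar N$ by $2n-1$ throughout if only $Y$ is constrained. The same holds for sparsity constraints on $X$ and $Y$ only, or on $Y$ and $Z$ only.*

If the LP is feasible for some $N$, statement 1 makes $f$ a power of $\sigma$, and statement 2 applies to $\chi=\sigma^{\bar N}$. Therefore
$$N^\star\le\bar N\quad\text{or}\quad N^\star=\infty ,$$
and a single LP tells which case occurs.

**Remark 1 (Delays).** Communication delays of at most $\tau$ steps constrain only $H[0],\dots,H[\tau-1]$. Statement 2 preserves these coefficients. With such constraints added, the horizon $\bar N+\tau$ decides feasibility.

**Remark 2 (System level synthesis).** The output-feedback program of [3] for a system $(A,B,C)$ with $n$ states is the IOP of the plant $\left[\begin{smallmatrix}I\\ C\end{smallmatrix}\right](zI-A)^{-1}\begin{bmatrix}I&B\end{bmatrix}$, with $Y$ confined to its lower right block. Under sparsity constraints, its feasibility is therefore decided at horizon $(n-1)(2n+m+p)+1$. We do not claim that this value is sharp.

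### B. The bound is attained

Let $m=p=k$. For $i=2,\dots,k$, fix an index $\ell_i\in\{1,\dots,k\}$ of the same parity as $i$. The *staircase pattern* is
$$\begin{aligned}&Y_{ij}=0\quad\text{unless } i-j\in\{0,1\},\\ &(X-I)_{i,i-1}=0,\quad (Z-I)_{i,\ell_i}=0\qquad(i=2,\dots,k).\end{aligned} \tag{4}$$
For $k\ge4$ one can take $\ell_i\neq i$, so that only off-diagonal entries of $H$ are constrained. By (1), the second line of (4) reads
$$\begin{aligned}G_{i,i-1}Y_{i-1,i-1}+G_{ii}Y_{i,i-1}&=0,\\ G_{i-1,\ell_i}Y_{i,i-1}+G_{i,\ell_i}Y_{ii}&=0.\end{aligned} \tag{5}$$

Call the entry $G_{ij}$ *even* or *odd* according to the parity of $i+j$. List $Y_{11},Y_{21},Y_{22},\dots,Y_{kk}$ as $\eta_0,\dots,\eta_{2k-2}$. By (5), each ratio $-\eta_l/\eta_{l-1}$ is an odd entry of $G$ divided by an even one, and such a ratio typically has degree $n-1$. Column constraints alternate with row constraints, so the same plant dynamics add to the degree at every step.

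Our explicit plant, for $n\ge2$, is
$$G^\circ=\lambda^{n-1}\mathbf 1\mathbf 1^{\mathsf T}+g\,vv^{\mathsf T},\qquad g=\frac{\lambda}{1-2\lambda}=\frac1{\sigma-2}. \tag{6}$$
Its two terms have rank one and distinct poles, so $\delta(G^\circ)=n$. Its even and odd entries are $g\alpha$ and $g\beta$, where
$$\alpha=\lambda^{n-2}(1-2\lambda)+1,\qquad\beta=\lambda^{n-2}(1-2\lambda)-1 \tag{7}$$
are coprime polynomials of degree $n-1$. The next theorem is also proved in the Appendix.

**Theorem 2.** *Let $n\ge2$.*

1. *For all $m,p\ge1$, there are static constraints under which $G^\circ$ has $N^\star=\bar N$. For $m=p$, they are the sparsity constraints (4). Requiring in addition $Y[0]=\dots=Y[\tau-1]=0$ raises the least horizon to $\bar N+\tau$.*
2. *For $m=p$ and the constraints (4), a generic plant of order $n$ has $N^\star=\bar N$.*

Hence neither (3) nor the bound of Remark 1 can be lowered. The case $m=p=1$ has no constraints and recovers the classical value $2n-1$.

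### C. Beyond finite horizons: the order of the controller

One might hope that a different basis, or a different parametrization, yields smaller controllers. The next result limits every such method.

**Theorem 3.** *Let $m=p=k\ge2$ and $n\ge2$.*

1. *Under any static constraints, if an admissible controller exists, then one has order at most $2k^2(n-1)+k$.*
2. *Under (4), a generic plant has admissible controllers. If that plant is unstable, all of them have order at least $(n-1)\lfloor k^2/2\rfloor-n$.*
3. *In discrete time and under (4), every admissible controller for $G^\circ$ has order at least $2k(k-1)(n-1)$.*

*Proof.* We use standard properties of the McMillan degree [12]. It is a sum of local degrees over the Riemann sphere. The local degree is the largest pole order of a minor of any size, and it depends only on the principal part. Also, $\delta$ is subadditive and $\delta(M^{-1})=\delta(M)$.

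1) Apply Theorem 1 with $\chi=\sigma^{\bar N-\deg f}f$. Then $K=(\chi Y)(\chi X)^{-1}$ has order at most $\deg\det(\chi X)=k\bar N$.

2) Existence follows from Theorem 2. Write
$$G=\lambda P/d,\qquad d=\det(I-\lambda A),\qquad P=C\operatorname{adj}(I-\lambda A)B. \tag{8}$$
Generically, all entries of $P$ have degree $n-1$, and each odd entry is coprime to each even entry. Indeed, these conditions say that certain polynomials in $(A,B,C)$ are nonzero, and by (7) they hold at a minimal realization of $G^\circ$.

If $G$ is unstable, then $Y\ne0$. By (5), all $\eta_l$ are then nonzero, and $Y_{jj}/Y_{ii}$ has degree $2|j-i|(n-1)$. Hence
$$\delta(Y_{ii})+\delta(Y_{jj})\ge2|j-i|(n-1).$$
Since $Y$ is triangular, every product of distinct diagonal entries is a minor, so $\delta(Y)\ge\sum_i\delta(Y_{ii})$. Pairing $i$ with $k+1-i$ gives
$$\delta(Y)\ge(n-1)\sum_{i=1}^k|k+1-2i|=(n-1)\lfloor k^2/2\rfloor .$$
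Finally, $K^{-1}=Y^{-1}+G$ implies $\delta(K)\ge\delta(Y)-n$.

3) For $G^\circ$, (5) gives $\eta_l=q(-\beta)^l\alpha^{2k-2-l}$ for a rational $q\neq0$. Since $Y$ is stable and $\alpha,\beta$ are coprime, $q$ has no pole in $|\lambda|\le1$. We have
$$\det Y=q^k(\alpha\beta)^{k(k-1)}.$$
All $2(n-1)$ zeros of $\alpha\beta$ lie in $|\lambda|\le1$, because $|\lambda^{n-2}(1-2\lambda)|>1$ outside that disc. None equals $1/2$, so $G^\circ$ has no pole at any of them. At these points $K^{-1}$ and $Y^{-1}$ therefore have the same local degrees. By the formula for $\det Y$, these local degrees add up to at least $2k(k-1)(n-1)$. ∎

The ratio of the bounds in statements 1 and 3 tends to one as $k\to\infty$. Without constraints, $G^\circ$ is easy to control. The static gain $K=-\frac12(e_1-e_2)(e_1-e_2)^{\mathsf T}$ gives $Y=(1-2\lambda)K$ and $W=\lambda^{n-1}\mathbf 1\mathbf 1^{\mathsf T}+\lambda vv^{\mathsf T}$, and the closed loop has horizon $n-1$.

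## IV. Consequences for Implementation

We now turn to the cost of the finite-horizon program, and then illustrate both alternatives of Theorem 1. This section is in discrete time.

### A. Convergence of the minimum cost

The square of the cost minimized in [4] is $J(H)=\|H-I\|_{\mathcal H_2}^2$. Let $J_N$ be its minimum over admissible closed loops of the form (2).

**Theorem 4.** *Fix static constraints with $N^\star<\infty$. Then $J$ has a unique admissible minimizer $H^\star$. If all poles of $H^\star$ are at the origin, then $J_N=J(H^\star)$ for large $N$. Otherwise, let $\rho$ be the largest modulus of a pole of $H^\star$, and let $e$ be the largest order of a pole of that modulus. Then*
$$J_N-J(H^\star)=\Theta\big(N^{2e-2}\rho^{2N}\big)\qquad(N\to\infty),$$
*with constants that depend on the plant and the constraints.*

The proof is in the Appendix.

### B. Examples

*1) A QI problem with no feasible horizon.* The discrete-time example of [4] has a lower triangular plant and a lower triangular controller, with
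$$G_{11}=G_{21}=\frac{0.1}{z-0.5},\qquad G_{22}=\frac1{z-2}.$$
It is solved there with $N=10$. Move the pole of $G_{21}$ to $\zeta=0.5+\varepsilon$, for a small $\varepsilon\ne0$. By the small gain theorem, the same controller still stabilizes the plant. However, for any lower triangular $Y$,
$$\begin{aligned}X_{21}&=G_{21}Y_{11}+G_{22}Y_{21},\qquad Z_{21}=Y_{21}G_{11}+Y_{22}G_{21},\\ W_{21}&=G_{21}+X_{21}G_{11}+G_{22}(Z_{21}-Y_{21}G_{11}).\end{aligned}$$
If $X,Y,Z$ have no pole at $\zeta$, then $W_{21}$ has one. So $\zeta$ is a root of $f$, in the spirit of [10], and $N^\star=\infty$. An arbitrarily small change of one stable pole makes this benchmark infeasible at every horizon. By Theorem 1, including $f$ in the denominator restores feasibility.

*2) A network of bounded degree.* In localized state feedback, the horizon is determined by local subproblems [7]. This fails for the IOP. Take inputs $u_1,\dots,u_L,u'_1,\dots,u'_{L-1}$ and outputs
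$$y'_j=\lambda^2u_j-\lambda u_{j+1}\quad(j<L),\qquad y_j=\lambda^2u'_j-\lambda u'_{j-1}\quad(j\le L).$$
Omit terms whose index is out of range, and add the unstable term $g\,u_1$ to $y_1$. Join two signals by an edge when their indices differ by at most three, except for the pairs
$$\{y_j,y'_j\},\qquad\{u'_j,u_{j+1}\},\qquad\{y_j,u_i\}\ \text{ with } i\notin\{j,j+1\}.$$
This graph has bounded degree and contains every link of the plant. Require each disturbance to affect only its own signal and the neighbors of that signal. We claim that
$$2L-2\le N^\star\le2L+3 .$$

For the lower bound, let $Y_{ij}$ be the entry from $y_j$ to $u_i$. The first two families of missing edges force
$$Y_{j+1,j}=\lambda Y_{jj},\qquad Y_{j+1,j+1}=\lambda Y_{j+1,j}. \tag{9}$$
Suppose $Y_{11}=0$. Stability of $X$ and $Z$ makes $g$ times row $u_1$ of $Y$, and $g$ times column $y_1$ of $Y$, stable. Then $GYG$ is stable, so $W$ is not. Hence $Y_{LL}=\lambda^{2L-2}Y_{11}\neq0$.

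For the upper bound, take $Y_{11}=-2(1-2\lambda)$, apply (9), and set all other entries of $Y$ to zero. Since $gY$ is polynomial in $\lambda$ and $g(1+gY_{11})=\lambda$, so is $H$, and its degree is at most $2L+3$. Both $G$ and $Y$ change indices by at most one, so $H$ changes them by at most three. The columns $y'_j$ and rows $u'_j$ of $Y$ vanish, and row $y_j$ of $W$ is a multiple of row $y_j$ of $G$. With (9), this makes $H$ vanish on every excluded pair, in both directions.

Without the locality requirement, the single gain $-2$ from $y_1$ to $u_1$ achieves a horizon of at most five.

## V. Conclusion

We determined the largest finite horizon that the input-output parametrization can require under static constraints. It equals $(n-1)(m+p)+1$ for $n\ge2$, whereas constraints on $Y$ alone never require more than $2n-1$. For square plants, one sparsity pattern attains the bound generically. For generic unstable plants, the same pattern forces a controller order proportional to $nmp$.

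Two questions remain. For $m\ne p$, our extremal constraints are not all sparsity constraints, so the worst case under sparsity alone may be smaller. Our patterns are also designed to couple rows with columns, and it would be useful to know which patterns common in practice, such as bands, avoid this effect.

## Appendix

### A. Proof of Theorem 1

We work over $\mathbb C(\sigma)$ and treat tuples of matrices as vectors. Let $E$ have full column rank and let $\zeta\in\mathbb C\cup\{\infty\}$. Denote by $\omega_\zeta(E)$ the largest pole order at $\zeta$ of a maximal minor of $E$, where a zero counts as a pole of negative order. The sum $\sum_\zeta\omega_\zeta(E)$ depends only on the column span of $E$. We call it the *degree* of that subspace.

**Lemma 1** ([11], [12, Ch. 6]). *The degree of a subspace is the minimum, over its polynomial bases, of the sum of the column degrees. A basis attaining the minimum has a polynomial left inverse, and its matrix of leading column coefficients has full column rank. If $F$ is proper, the column span of $\left[\begin{smallmatrix}F\\ I\end{smallmatrix}\right]$ and the row span of $\begin{bmatrix}I&F\end{bmatrix}$ have degree $\delta(F)$. The same holds over $\mathbb R(\sigma)$.*

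For a proper $p\times m$ matrix $F$, let $\mathcal U(F)$ be the space of pairs $(t,H)$ with
$$H=t\begin{bmatrix}I&F\\0&I\end{bmatrix}+\begin{bmatrix}F\\ I\end{bmatrix}Y\begin{bmatrix}I&F\end{bmatrix}, \tag{10}$$
where the scalar $t$ and the matrix $Y$ are rational. For $F=G$ and $t=1$, this is (1).

**Lemma 2.** *A subspace cut out of $\mathcal U(F)$ by linear equations with constant coefficients has degree at most $\delta(F)(m+p)$.*

*Proof.* Let the columns $R_i$ and the rows $S_j$ be minimal bases of the two spans in Lemma 1. The $mp$ products $R_iS_j$ form a basis $E_0$ of the part of $\mathcal U(F)$ with $t=0$. Their degrees add up to $p\,\delta(F)+m\,\delta(F)$. Appending any element $(1,H)$ of $\mathcal U(F)$ gives a basis $E$ of $\mathcal U(F)$. The maximal minors of $E$ do not depend on the choice of $H$.

For each $\zeta$, some choice of $H$ has no pole at $\zeta$. For $\zeta=\infty$, take $Y=0$. For finite $\zeta$, write $R=[R_1\ \cdots\ R_m]=\left[\begin{smallmatrix}U\\ V\end{smallmatrix}\right]$, so that $F=UV^{-1}$. As $R(\zeta)$ has full column rank, some constant $K$ makes $V(\zeta)-KU(\zeta)$ invertible. The choice $Y=V(V-KU)^{-1}K$ gives
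$$H=\begin{bmatrix}I&0\\0&0\end{bmatrix}+R\,(V-KU)^{-1}\begin{bmatrix}K&I\end{bmatrix},$$
which has no pole at $\zeta$. Expanding the minors of $E$ along this column yields $\omega_\zeta(E)\le\omega_\zeta(E_0)$. Summing over $\zeta$, the degree of $\mathcal U(F)$ is at most $\delta(F)(m+p)$.

It remains to show that one constant equation cannot raise the degree of a subspace. A constant change of coordinates preserves degrees, so assume that the equation sets the first coordinate to zero. If the subspace does not already satisfy it, choose a basis $[b\ \ E']$ in which $E'$ spans the intersection and $b$ has first coordinate $1$. Every nonzero maximal minor of $E'$ is a maximal minor of $[b\ \ E']$. Hence $\omega_\zeta(E')\le\omega_\zeta([b\ \ E'])$ for all $\zeta$. ∎

Let $\mathcal W(F)$ consist of the pairs in $\mathcal U(F)$ for which $X-tI$, $Y$, $W$, $Z-tI$ satisfy the static constraints. Let $\mathcal W_0(F)$ be its part with $t=0$.

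The components $t$ of the polynomial elements of $\mathcal W(G)$ form an ideal of $\mathbb C[\sigma]$. This ideal contains every common denominator of every admissible closed loop. Let $f$ be its monic generator. Then statement 1 holds and $f$ is stable. The ideal is invariant under conjugation of coefficients, so $f$ is real.

We claim that

- (a) $\deg f\le\bar N$;
- (b) $\mathcal W_0(G)$ is spanned by polynomial matrices $\Delta_i$ of degree at most $\bar N+1$.

Take a minimal realization $G=C(\sigma I-A)^{-1}B$ and an eigenvalue $\sigma_0\in\mathbb C$ of $A$. Put $\psi=\sigma-\sigma_0$ and
$$F=\psi G=CB+C(\sigma I-A)^{-1}(A-\sigma_0I)B .$$
The reachable subspace of this realization lies in the range of $A-\sigma_0I$, so $\delta(F)\le n-1$. By Lemmas 1 and 2, both $\mathcal W(F)$ and $\mathcal W_0(F)$ have polynomial bases whose elements have degree at most $\bar N-1$.

Each static constraint involves a single block. Therefore
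$$(t,X,Y,W,Z)\mapsto(\psi t,\ \psi X,\ \psi^2Y,\ W,\ \psi Z)$$
is an isomorphism from $\mathcal W(F)$ onto $\mathcal W(G)$. Applying it to the basis of $\mathcal W_0(F)$ gives (b). Since an admissible closed loop exists, some basis element of $\mathcal W(F)$ has $t\ne0$. Its image gives (a).

We now prove statement 2. As $f$ divides $\chi$, there is a polynomial pair $(\chi,H_1)$ in $\mathcal W(G)$. Then $H_1-\chi H_0=\sum_i\gamma_i\Delta_i$ for rational scalars $\gamma_i$. Split $\gamma_i=[\gamma_i]_++[\gamma_i]_-$ into its polynomial and strictly proper parts, and define
$$H=H_0+\frac1\chi\sum_i[\gamma_i]_-\Delta_i=\frac1\chi\Big(H_1-\sum_i[\gamma_i]_+\Delta_i\Big). \tag{11}$$
This $H$ satisfies (1) and the constraints. By the first expression and (b), $H-H_0=O(\sigma^{-\tau})$, so $H$ is proper. By the second expression, $\chi H$ is polynomial, so $H$ is stable. Averaging $H$ with its coefficientwise conjugate makes it real and preserves these properties.

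For statement 3, it suffices to prove (a) and (b) with $2n-1$ in place of $\bar N$. Let $\pi=\det(\sigma I-A)$. In each listed case $Y=0$ satisfies the constraints, so $f$ divides $\pi$, which gives (a).

If only $Y$ is constrained, let $Y_i$ be a constant basis of the allowed matrices. The matrices $\pi^2\left[\begin{smallmatrix}G\\ I\end{smallmatrix}\right]Y_i\begin{bmatrix}I&G\end{bmatrix}$ span $\mathcal W_0(G)$ and are polynomial of degree at most $2n$.

Under sparsity constraints on $X$ and $Y$, the columns of $\left[\begin{smallmatrix}G\\ I\end{smallmatrix}\right]Y$ are constrained independently. Column $j$ ranges over the span of $\left[\begin{smallmatrix}G\\ I\end{smallmatrix}\right]$ cut by constant equations. By Lemma 1 and the last step in the proof of Lemma 2, this space has a polynomial basis $b_{ij}$ with degrees at most $n$. The matrices $\pi\,b_{ij}e_j^{\mathsf T}\begin{bmatrix}I&G\end{bmatrix}$ span $\mathcal W_0(G)$ and are polynomial of degree at most $2n$. The case of $Y$ and $Z$ follows by transposition. ∎

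### B. Proof of Theorem 2

In this proof, polynomials and degrees refer to the variable $\lambda$.

1) By transposition, assume $m\le p$. Put $r=m+p-2$. Impose (4) with $k=m$, applying its first line to the first $m$ columns of $Y$. In each column $j>m$, allow only the entry $Y_{1j}$ and impose
$$(X-I)_{1j}+2(X-I)_{\iota+1,\,j-1}=0,$$
where $\iota$ is the row of the only allowed entry in column $j-1$. The new entries do not appear in (5). Append them to the list $\eta_0,\dots,\eta_{2m-2}$.

For $G^\circ$, the constraints say $\alpha\eta_l=-\beta\eta_{l-1}$ for $1\le l\le2m-2$, and $\alpha\eta_l=-2\beta\eta_{l-1}$ for larger $l$. Their solutions are $Y=qY_1$, where $q$ is a scalar and the allowed entries of $Y_1$ are
$$c_l(-\beta)^l\alpha^{r-l},\qquad c_l=2^{\max(0,\,l-2m+2)},\qquad l=0,\dots,r .$$
These entries have no common zero, so $Y$ is polynomial exactly when $q$ is.

We need two facts about $Y_1$. Both use $\sum_{l=0}^{2m-2}(-1)^l=1$ and the evenness of $c_l$ for $l>2m-2$.

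- The polynomial $h=v^{\mathsf T}Y_1v$ does not vanish at $1/2$. There $\alpha=-\beta=1$, so $h(1/2)$ is an odd integer.
- The polynomial $\mathbf 1^{\mathsf T}Y_1\mathbf 1$ has degree exactly $r(n-1)$. Its coefficient of that degree is $(-2)^r\sum_l(-1)^lc_l$, and the sum is odd.

For use in part 2, we allow any real constant $t$ in (10). Then
$$\begin{aligned}W={}&\lambda^{2n-2}(\mathbf 1^{\mathsf T}Y\mathbf 1)\mathbf 1\mathbf 1^{\mathsf T}+t\lambda^{n-1}\mathbf 1\mathbf 1^{\mathsf T}\\&+\lambda^{n-1}g\big[(\mathbf 1^{\mathsf T}Yv)\mathbf 1v^{\mathsf T}+(v^{\mathsf T}Y\mathbf 1)v\mathbf 1^{\mathsf T}\big]+g\,(t+gqh)\,vv^{\mathsf T}.\end{aligned} \tag{12}$$
Suppose that $(t,H)\ne0$ and that $H$ is polynomial. If $q=0$, then $W=tG^\circ$ forces $t=0$ and hence $H=0$. So $q\ne0$. If $q(1/2)\neq0$, the last term of (12) has a double pole at $1/2$, which no other term can cancel. So $1-2\lambda$ divides $q$.

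As $\lambda\to\infty$, $g$ stays bounded. Since $n\ge2$, the first term of (12) then grows strictly faster than the other terms and than $X,Y,Z$. Consequently
$$\deg H=\deg q+(r+2)(n-1)=\deg q+\bar N-1\ge\bar N. \tag{13}$$
If also $Y[0]=\dots=Y[\tau-1]=0$, then $\lambda^\tau$ divides $q$ as well, and $\deg H\ge\bar N+\tau$.

Conversely, take $t=1$ and
$$q=-\frac{2^{\tau+1}}{h(1/2)}\,\lambda^\tau(1-2\lambda).$$
Then $gY$ is polynomial and $1+gqh$ vanishes at $1/2$. Thus $H$ is polynomial, and by (13) its degree is $\bar N+\tau$.

2) *No horizon below $\bar N$ is feasible.* With the notation (8), consider the equations
$$d\,(X-tI)=\lambda PY,\qquad d\,(Z-tI)=\lambda YP,\qquad d\,W=\lambda PZ,$$
together with the pattern (4) on $X-tI$, $Y$ and $Z-tI$. The unknowns are $t\in\mathbb R$ and the coefficients of a polynomial $H$ of degree less than $\bar N$. This is a finite homogeneous linear system whose matrix is polynomial in $(A,B,C)$. By (13), it has only the zero solution at a minimal realization of $G^\circ$. Some maximal minor is therefore a nonzero polynomial in $(A,B,C)$. Wherever that minor is nonzero, there is no solution with $t=1$.

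*The horizon $\bar N$ is feasible.* Generically, $d$ has $n$ distinct roots and no entry of $P$ vanishes at any of them. For instance, this holds when $A$ is diagonal with distinct nonzero entries and all entries of $B$ and $C$ equal one.

Write (5) as $\beta_l\eta_{l-1}+\alpha_l\eta_l=0$ for $l=1,\dots,r$, where $r=2k-2$ and $\alpha_l,\beta_l$ are entries of $P$. Let $Y_1$ be the solution with
$$\eta_l=\prod_{i\le l}(-\beta_i)\prod_{i>l}\alpha_i .$$
Its degree is at most $r(n-1)$. For a polynomial $q$, put $Y=d\,q\,Y_1$. Then $X$ and $Z$ are polynomial, and
$$W=\lambda\,(P+\lambda q\,PY_1P)/d .$$

Let $\zeta$ be a root of $d$. Then $P(\zeta)=cb^{\mathsf T}$ has rank one, and no entry of $b$ or $c$ is zero. The constraints $(PY_1)_{j+1,j}=0$ give $b^{\mathsf T}Y_1(\zeta)e_j=0$ for $j<k$. So the real polynomial $\theta=\operatorname{tr}(PY_1)$ satisfies
$$\theta(\zeta)=b^{\mathsf T}Y_1(\zeta)c=b_k\,\eta_r(\zeta)\,c_k\ne0,\qquad (PY_1P)(\zeta)=\theta(\zeta)P(\zeta).$$
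Choose the real polynomial $q$ of degree at most $n-1$ with $q(\zeta)=-1/(\zeta\theta(\zeta))$ at all $n$ roots. Then $W$ is polynomial, and
$$\deg Y\le n+(n-1)+r(n-1)=\bar N .$$
Since $\deg d=n$, the plant is bounded as $\lambda\to\infty$. Hence $X$, $W$ and $Z$ also have degree at most $\bar N$. ∎

### C. Proof of Theorem 4

Let $\Delta_i$ be a real minimal basis of $\mathcal W_0(G)$, with degrees $\kappa_i$ in $z$. By Lemma 1, the columns $z^{-\kappa_i}\Delta_i$ form a stable matrix of full column rank on $|z|\ge1$, including infinity. The admissible closed loops are therefore one fixed closed loop plus arbitrary stable combinations of these columns. Minimizing $J$ is then a regular $\mathcal H_2$ model matching problem, which has a unique stable rational solution [13]. By orthogonality,
$$J(H)-J(H^\star)=\|H-H^\star\|_{\mathcal H_2}^2$$
for every admissible $H$. The case $\rho=0$ is immediate, so let $\rho>0$.

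If $H$ has horizon $N$, the right side is at least $\sum_{i>N}\|H^\star[i]\|_F^2$. Let $A_\star$ be the state matrix of a minimal realization of $H^\star$. Its Gramians are positive definite, so this sum is at least a positive constant times $\|A_\star^N\|^2$. Since $\|A_\star^N\|=\Theta(N^{e-1}\rho^N)$, the lower bound follows.

For the upper bound, fix an admissible $H_1$ of finite horizon and write $H_1-H^\star=\sum_i\gamma_i\Delta_i$. The basis has a polynomial left inverse. So every finite nonzero pole of $\gamma_i$ is a pole of $H^\star$ of at least the same order. As in (11),
$$H=H^\star+z^{-N}\sum_i[z^N\gamma_i]_-\,\Delta_i$$
is admissible and has horizon $N$ for all large $N$. For such $N$, the term $[z^N\gamma_i]_-$ is the sum of the principal parts of $z^N\gamma_i$ at these poles. Its coefficients are $O(N^{e-1}\rho^N)$, and hence so is $\|H-H^\star\|_{\mathcal H_2}$. ∎
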